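# The Quantum Query Complexity of Robust Reinforcement Learning: The Quadratic Speed-Up Does Not Survive the Outer Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer finds the worst of $N$ candidate environments with about $\sqrt N$ queries, which accelerates each robust Bellman backup. We ask whether this speed-up extends to learning a robust policy. With $S$ states, $A$ actions, effective horizon $H$ and accuracy $\varepsilon$, a fully quadratic speed-up would cost $S\sqrt{AN}H^{3/2}/\varepsilon$ queries. We prove that this is impossible, and we determine the true cost up to logarithmic factors when $S$ is large and $\varepsilon$ is small. With a constant number of actions it is $S\min\{N,\sqrt{NH}\}H^{3/2}/\varepsilon$, so there is no speed-up in $N$ until $N$ exceeds the horizon. With many actions it is $S\sqrt{AN}H^{5/2}/\varepsilon$, so value iteration with a fresh quantum search in every backup is optimal.

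## 1. Introduction

Robust reinforcement learning (RRL) seeks a policy that performs well under the worst dynamics in an uncertainty set. When each state–action pair has $N$ candidate models, every Bellman backup contains an inner minimization over them. Lee, Kim and Yoon (2026) introduced QRIM, which performs this step with quadratically fewer queries, and noted that $\sqrt N$ is optimal for one backup.

A learner, however, pays for the whole Max-Min problem. Classically, samples are reused across backups, and $\tilde O(SANH^3/\varepsilon^2)$ suffice in total. This leaves the main question open: *does the quadratic speed-up hold for the entire cost of learning a robust policy?* It does not. The table gives the costs up to logarithmic factors, in the ranges stated in Section 4.4.

| Regime | Fully quadratic speed-up | True quantum cost |
|---|---|---|
| $A=O(1)$, $N\le H$ | $S\sqrt N H^{3/2}/\varepsilon$ | $SNH^{3/2}/\varepsilon$ |
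| $A=O(1)$, $N\ge H$ | $S\sqrt N H^{3/2}/\varepsilon$ | $S\sqrt N H^{2}/\varepsilon$ |
| $A$ large | $S\sqrt{AN}H^{3/2}/\varepsilon$ | $S\sqrt{AN}H^{5/2}/\varepsilon$ |

For intuition, consider a state with four candidates. Suppose it is consulted in four stages of a computation, and a different candidate matters in each. All four must be estimated, so quantum search saves nothing. The difficulty is to force this on every algorithm: a stationary problem has one fixed point, which uses only one worst case per state. We build a fixed point that encodes nearly $H$ stages. Each stage requires reading a large share of the states, but its outcome occupies only a $1/H$ fraction of them. The rest remain available for later stages.

The contributions are as follows.

- We prove lower bounds against all quantum algorithms with horizon exponents $2$ and $5/2$. To our knowledge, no exponent above $3/2$ was known for tabular discounted MDPs, robust MDPs or turn-based games.
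- We give an inner minimization that reuses earlier searches and matches the lower bound for few actions.
- We show that, for many actions, such reuse cannot improve on value iteration.

## 2. Related Work

### 2.1. Robust reinforcement learning

Rectangular robust MDPs are due to Iyengar (2005) and Nilim and El Ghaoui (2005). With finite uncertainty sets they are turn-based stochastic games, so the classical bound above follows from Sidford et al. (2020) for $\varepsilon\le1$. Our outer loop uses the total-variance and monotonicity techniques of Azar et al. (2013) and Sidford et al. (2018).

### 2.2. Quantum reinforcement learning

For ordinary MDPs, Wang et al. (2021) proved the upper bound $\tilde O(\min\{SAH^{3/2},S\sqrt AH^3\}/\varepsilon)$ and the lower bound $\Omega(S\sqrt AH^{3/2}/\varepsilon)$. Doriguello (2026) obtained $\tilde O(S\sqrt AH^{5/2}/\varepsilon)$. Our many-action upper bound adapts that approach to the robust case; the new part is its optimality. Raat et al. (2026) obtain quadratic speed-ups for stochastic game trees of constant depth.

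Several of our tools come from query complexity. Proposition 4.5 follows the block composition and cheat sheets of Aaronson, Ben-David and Kothari (2016), which Ambainis, Kokainis and Kothari (2016) used to make certificates unambiguous. We need a much smaller cheat sheet and obtain it by secret sharing. Lemma A.2 is a Fourier form of Zhandry's (2019) recording method. The hybrids in Appendix A.7 are in the style of Unruh (2015), and the scan in Appendix A.2 follows the guessing idea of Lin and Lin (2016).

## 3. Preliminaries

Logarithms are binary. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log(SANH/\varepsilon)$, and $[\cdot]$ around a statement is its indicator.

### 3.1. Robust MDPs under rectangular uncertainty

Let $H=1/(1-\gamma)$ and $A,N\ge2$. Each pair $(s,a)$ has $N$ candidates, with known rewards $r_i(s,a)\in[0,1]$ and unknown transitions $P_i(\cdot\mid s,a)$. Put $g_i(v)=r_i+\gamma P_iv$, suppressing $(s,a)$, and let $\sigma_i(v)$ be the standard deviation of $v$ under $P_i$. The robust values satisfy
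$$V^*(s)=\max_a\min_i g_i(s,a;V^*),\qquad V^\pi(s)=\min_i g_i(s,\pi(s);V^\pi).$$
A deterministic stationary policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$.

### 3.2. Quantum-accessible environment and basic propositions

**Definition 3.1.** A query applies a unitary
$$U_P:|s,a,i,0\rangle\mapsto\sum_{s'}\sqrt{P_i(s'\mid s,a)}\,|s,a,i,s'\rangle$$
or its inverse, possibly controlled. Let $\mathsf Q_{\rm rob}$ be the least number of queries that produces an $\varepsilon$-optimal policy with probability $2/3$, for every instance and every such unitary.

Let $\mathsf Q(f)$ be the bounded-error quantum query complexity of a partial Boolean function. The function $\mathrm{Side}_k$ receives two blocks of $k$ bits with one marked bit in total, and returns the block containing it. Recall that $\mathsf Q(\mathrm{Side}_k)=\Theta(\sqrt k)$ and $\mathsf Q(\mathrm{XOR}_k)=\Theta(k)$.

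**Proposition 3.2** (Høyer et al., 2007; Reichardt, 2011; Lee et al., 2011). *$\mathsf Q(f)$ equals the general adversary bound up to constants, and $\mathsf Q(f\circ g)=\Theta(\mathsf Q(f)\mathsf Q(g))$.*

**Proposition 3.3** (XOR lemma; Lee and Roland, 2013). *There is $c_0>0$ with the following property. For each nonconstant $f$ and each $k$, there is a distribution $\mu$ under which $c_0k\mathsf Q(f)$ queries compute $f^{\oplus k}=\mathrm{XOR}_k\circ f$ with probability at most $1/2+10^{-k}$. Hence, given $j$ independent inputs from $\mu$, that many queries distinguish their $j$ values from independent uniform bits with advantage at most $j10^{-k}$.*

This is their Lemma 1.2 combined with the minimax theorem. The last sentence follows by replacing one bit at a time.

**Proposition 3.4** (Mean estimation; Kothari and O'Donnell, 2023). *Without knowing the standard deviation $\sigma$, one can estimate a mean within $\sigma/k$ using $\tilde O(k)$ queries.*

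**Proposition 3.5** (Variable-time amplification; Ambainis, 2012; Chakraborty et al., 2019). *Let a staged procedure have maximum cost $T_{\max}$, root-mean-square cost $T_{\rm av}$ and success probability $p$. Given only an inverse-polynomial lower bound on $p$, one can sample its output conditioned on success at cost $\tilde O(T_{\max}+T_{\rm av}/\sqrt p)$.*

In our algorithms, all subroutines are boosted to a sufficiently small inverse-polynomial failure probability.

## 4. Methodology

All proofs are in Appendix A.

### 4.1. Main algorithm

Set
$$\eta=\frac{\varepsilon}{16H},\qquad \kappa=\frac{\sqrt H}{\eta}=\frac{16H^{3/2}}\varepsilon,\qquad e_i(v)=\eta+\frac{\gamma\sigma_i(v)}\kappa .$$

**Definition 4.1.** An *inner test* on $(s,a,v,\theta)$ must accept if $g_i(v)\ge\theta+e_i(v)$ for all $i$. It must reject if $g_i(v)<\theta-e_i(v)$ for some $i$. Otherwise either answer is allowed.

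**Algorithm 1.** Start from $v=v_0$ and any $\pi$. Repeat the following sweep $\lceil H\ln(4H/\varepsilon)\rceil$ times.

1. For each $s$, binary-search the multiples of $\eta$ in $[0,H]$. Find $\theta_s$ such that some action $a_s$ is accepted at $\theta_s$ (or $\theta_s=0$), and no accepted action is found at $\theta_s+\eta$ (or $\theta_s+\eta>H$).
2. Wherever $\theta_s>v(s)$, set $v(s)=\theta_s$ and $\pi(s)=a_s$.

**Proposition 4.2** (Accuracy). *Let $\varepsilon\le H$ and $0\le v_0\le\max\{V^*-2\varepsilon,0\}$. Then the final $\pi$ is $\varepsilon$-optimal, and $V^*-5\varepsilon/8\le v\le V^*+\varepsilon/4$.*

### 4.2. Inner minimization

A search that finds no violating candidate certifies a lower bound on every candidate searched. Part (b) below exploits this: it rechecks a candidate only when the threshold it faces reaches a new record.

**Proposition 4.3** (Cost of inner tests).

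*(a) One inner test costs $\tilde O(\sqrt N\kappa)$ queries.*

*(b) Let $\varepsilon\le1/5$. Any $\tilde O(H)$ adaptively chosen tests at one pair $(s,a)$, all with $0\le v-v_0\le5\varepsilon$, have expected total cost $\tilde O(\min\{N,\sqrt{NH}\}(\kappa+H^{9/2}))$.*

### 4.3. Hard instances

Fix a sufficiently large absolute constant $C_0$. The lower bounds assume
$$H\ge C_0,\qquad \frac1{\log H}\le\delta\le1,\qquad S\ge H^{C_0/\delta},\qquad \varepsilon\le\frac{H}{C_0\log^2H}.\tag{1}$$
Let $M\in[H,2H)$ be a power of two, and let $q=\lceil300/\delta\rceil$. A circuit is *small* if it has fan-in two, size $M^{O(q)}$ and depth $O(\log^2H)$.

**Definition 4.4** (Puzzle). Consider a set of strings $z\in\{0,1\}^n$, each with a set of cells $J(z)\subseteq[n]$ of size at most $n/M$. A bit $\phi(z)$ is *decodable* if a small monotone circuit, with constants and inputs $L_{c,\beta}$ for $c\in[n]$ and $\beta\in\{0,1\}$, outputs $\phi(z)$ whenever
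$$L_{c,\beta}=[z_c=\beta]\quad\text{for all }c\in J(z)\text{ and both }\beta,$$
regardless of the other inputs. The family is a *puzzle* if every bit $[c\in J(z)]$ is decodable.

**Proposition 4.5** (A hard puzzle). *There is a puzzle on $n\le M^3$ cells with a decodable bit $f$ such that $\mathsf Q(f)\ge nM^{-\delta}/\log^{O(1)}H$.*

Thus solving the puzzle takes nearly $n$ queries, while $n/M$ cells suffice to hold its answer in place.

A *table circuit* has $\lambda$ address inputs, a string $b$ of hidden bits, and no constants. It consists of binary AND and OR gates and *table gates*
$$\bigvee_{a}\bigwedge_{i}\,(y_{a,i}\vee b_{a,i}).$$
Here there are at most $A$ indices $a$ and $N$ indices $i$, the $y_{a,i}$ are earlier wires, and the $b_{a,i}$ are hidden bits.

**Definition 4.6** (System). A $D$-round system consists of puzzles $1,\dots,D$ on $n$ cells, table circuits $C_{c,\beta}$, and an integer $R$. It also specifies a first address $h_1$, and expresses each bit of the address $h_{t+1}$ as a decodable bit of puzzle $t$. A hidden string $b$ is *valid* if there are strings $z^t$ of the respective puzzles such that:

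- $C_{c,\beta}(h_t;b)=[z^t_c=\beta]$ for all $t,c,\beta$;
- each cell belongs to at most $R$ of the sets $J_t=J(z^t)$.

**Proposition 4.7** (Embedding). *There is $D_0=\Theta(H/\log^2H)$ for which the following holds under (1). Take a system with $D\le D_0$ and $n,\lambda,R\le M^{O(1)}$, whose table circuits have size at most $S_1$ and depth $O(\log^2H)$. For decodable bits $\phi_t$, let $F(b)=\bigoplus_t\phi_t(z^t)$ on valid $b$. If $S\ge S':=2nRS_1+M^{O(q)}$, then*
$$\mathsf Q_{\rm rob}=\Omega\!\left(\frac S{S'}\cdot\mathsf Q(F)\cdot\frac{H^{3/2}}{\varepsilon\log^2H}\right).$$
*The term $M^{O(q)}$ does not depend on $S_1$.*

We will take $R=O(\log H)$. Logarithmically many copies of each table circuit then do the work of $D$ evaluations.

### 4.4. Computational complexity

**Theorem 4.8** (Few actions). *Under (1), for all $A,N\ge2$,*
$$\mathsf Q_{\rm rob}=\tilde\Omega\!\left(S\min\{N,\sqrt{NH}\}\,H^{3/2-\delta}/\varepsilon\right).$$
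*For all $S,A,N,H$ and $\varepsilon\le H^{-3}$,*
$$\mathsf Q_{\rm rob}=\tilde O\!\left(SA\min\{N,\sqrt{NH}\}\,H^{3/2}/\varepsilon\right).$$

**Theorem 4.9** (Many actions). *Under (1), if $H^{C_0/\delta}\le A\le2^H$ and $N\ge C_0\log A$, then*
$$\mathsf Q_{\rm rob}=\tilde\Omega\!\left(S\sqrt{AN}\,H^{5/2-\delta}/\varepsilon\right).$$
*For all $S,A,N,H$ and $\varepsilon\le H$,*
$$\mathsf Q_{\rm rob}=\tilde O\!\left(S\sqrt{AN}\,H^{5/2}/\varepsilon\right).$$

At $\delta=1/\log H$ we have $H^{-\delta}=1/2$. The bounds therefore match up to logarithms once $S\ge2^{C_0\log^2H}$, with $A=O(1)$ in Theorem 4.8 and $A$ also this large in Theorem 4.9. For any fixed $\delta$, instances of size polynomial in $H$ come within $H^\delta$ of the upper bounds.

## 5. Limitation

The lower bounds are worst-case statements and require many states relative to the horizon. They do not rule out gains on particular benchmarks. They use both maximization and minimization, so they say nothing new about $N=1$. We leave open the intermediate range of $A$, and the few-action upper bound for $\varepsilon>H^{-3}$. We count queries only.

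## 6. Conclusion

The quadratic speed-up for one inner minimization does not extend to robust policy learning. With few actions, the dependence on the uncertainty set is $\min\{N,\sqrt{NH}\}$. With many actions, one must pay for about $H$ full sweeps of quantum Max-Min search.

## References

- Aaronson, Ben-David, Kothari. Separations in query complexity using cheat sheets. STOC 2016.
- Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS 2012; arXiv:1010.4458.
- Ambainis, Kokainis, Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC 2016.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
- Chakraborty, Gilyén, Jeffery. The power of block-encoded matrix powers. ICALP 2019.
- Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
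- Høyer, Lee, Špalek. Negative weights make adversaries stronger. STOC 2007.
- Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.
- Kothari, O'Donnell. Mean estimation when you have the source code. SODA 2023.
- Lee, Kim, Yoon. Quantum robust inner minimization for reinforcement learning with quadratic speed-up in query complexity. ICML 2026.
- Lee, Mittal, Reichardt, Špalek, Szegedy. Quantum query complexity of state conversion. FOCS 2011.
- Lee, Roland. A strong direct product theorem for quantum query complexity. Computational Complexity, 2013; arXiv:1104.4468.
- Lin, Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. Theory of Computing, 2016.
- Nilim, El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. Operations Research, 2005.
- Raat, Incerti-Medici, Wootton, van Nieuwenburg, Bultrini. How fast can a parent estimate the value of their children? arXiv:2609.35511, 2026.
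- Reichardt. Reflections for quantum query algorithms. SODA 2011.
- Sidford, Wang, Wu, Yang, Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
- Sidford, Wang, Yang, Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. AISTATS 2020.
- Unruh. Revocable quantum timed-release encryption. Journal of the ACM, 2015.
- Wang, Sundaram, Kothari, Kapoor, Roetteler. Quantum algorithms for reinforcement learning with a generative model. ICML 2021.
- Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.

## A. Proofs

### A.1. Accuracy of the outer loop (Proposition 4.2)

Suppose $0\le v'-v\le2H$, and put $x=P_i(v'-v)$. Then
$$|\sigma_i(v')-\sigma_i(v)|/\kappa\le\sqrt{2Hx}/\kappa\le x+\eta^2/2.$$
Consequently
$$(g_i\pm e_i)(v)\le(g_i\pm e_i)(v')+\eta.\tag2$$

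**Lemma A.1.** *Let $P$ be stochastic, $r\in[0,1]^S$ and $u\in[0,H]^S$. If $u\le r+\gamma Pu+d$ with $d=2\eta+\gamma\sigma_P(u)/\kappa$, then $u\le(I-\gamma P)^{-1}r+4H\eta$.*

*Proof.* Let $Hx=\|(I-\gamma P)^{-1}d\|_\infty$. It suffices to show $x\le4\eta$. Convexity gives $(\gamma Pu)^2\ge u^2-2u(1+d)$ coordinatewise, so
$$\gamma^2\sigma_P(u)^2\le\gamma Pu^2-u^2+2H(1+d).$$
Hence $(I-\gamma P)^{-1}\gamma^2\sigma_P(u)^2\le2H^2(1+x)$. The rows of $(I-\gamma P)^{-1}$ sum to $H$, so Cauchy–Schwarz gives
$$x\le\eta(2+\sqrt{2+2x})\le\eta(3.5+x).$$
Since $\eta\le1/16$, the claim follows. ∎

*Progress.* Put $T^-v=\max_a\min_i(g_i-e_i)(v)$. By Brouwer's theorem, some $u\in[0,H]^S$ satisfies $u=\max\{T^-u,0\}$. Take an optimal policy, and at each state the candidate minimizing $(g_i-e_i)(u)$. Lemma A.1 for $H-u$, with rewards $1-r$, gives $u\ge V^*-4H\eta$.

After a sweep, the new vector is at least $T^-v-\eta$. Let $x=\|(u-v)_+\|_\infty$. Applying (2) to $u-x\le v$ gives $T^-v\ge T^-u-\gamma x-\eta$. A sweep thus replaces $x$ by at most $\gamma x+2\eta$. At the end,
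$$v\ge V^*-\varepsilon/4-6H\eta=V^*-5\varepsilon/8.$$

*Soundness.* By this bound and the assumption on $v_0$, a state that was never updated has $v(s)=0$. At every other state, the last accepted test and (2) give
$$v(s)\le(g_i+e_i)(s,\pi(s);v)+\eta\quad\text{for all }i.$$
This inequality also holds where $v(s)=0$. Lemma A.1 for the worst response to $\pi$ gives $v\le V^\pi+\varepsilon/4$, which proves both remaining claims. ∎

### A.2. Inner tests and the upper bounds

**Proof of Proposition 4.3(a).** Estimate $g_i(v)$ within $e_i(v)$ by Proposition 3.4, and flag $i$ if the estimate is below $\theta$. Search for a flag by amplitude amplification, and accept if none is found. ∎

**Proof of Proposition 4.3(b).** Let the tests be $(v_k,\theta_k)$ for $k\le K$, where $12\le K=\tilde O(H)$. Put
$$\mu_i=g_i(v_0),\qquad d_{i,k}=\theta_k-\gamma P_i(v_k-v_0),\qquad\bar e_i=e_i(v_0).$$
Then $g_i(v_k)-\theta_k=\mu_i-d_{i,k}$. Since $\sigma_i(v_k-v_0)\le1/2$, we have $e_i(v_k)\ge\bar e_i/2$. Estimating $d_{i,k}$ within $\zeta\le\varepsilon$ costs $\tilde O(\varepsilon/\zeta)$.

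If $N\le H$, estimate each $\mu_i$ once within $\bar e_i/4$, and each $d_{i,k}$ within $\eta/4$. This answers all tests at cost $\tilde O(N(\kappa+H^2))$. From now on let $N>H$.

*Checking one candidate.* When test $k$ arrives, draw $\omega_k$ uniformly from $[0,\eta/64]$ and put $x_{i,k}=d_{i,k}+\omega_k$. Each test will declare a known prefix of the candidates *cleared*. With $\zeta=\eta/K^2$, the check of candidate $i$ runs as follows.

1. Choose $u\in[\bar e_i/64,\bar e_i/16]$ of the form $2^j\eta/64$ with $j\ge0$. It suffices to estimate $\sigma_i(v_0)^2$ within $H/100$, at cost $\tilde O(H)$. The choice may vary between runs. Let $u^-\le u^+\le4u^-$ be the extreme admissible values.
2. Estimate within $\zeta$ the number $x_{i,k}$, and $x_{i,k'}$ for every earlier test $k'$ that cleared $i$. Pass if these estimates prove $\lfloor x_{i,k}/u\rfloor\le\lfloor x_{i,k'}/u\rfloor$ for some such $k'$. This costs $\tilde O(H^4)$.
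3. For $j=\lceil\log\kappa\rceil,\dots,0$, estimate $\mu_i-d_{i,k}$ within $2^ju$, reusing the estimate of $d_{i,k}$. This costs $\tilde O(1+\kappa/2^j)$. Pass as soon as the estimate exceeds $2^ju$. If this never happens, flag $i$.

A flag implies $\mu_i-d_{i,k}\le\bar e_i/8$, so it permits rejection.

We clear only candidates that pass with probability at least $1/2$, and hence can pass with all estimates accurate. The grids are nested. By induction, if test $k$ clears $i$, then some $k'\le k$ has $\mu_i>d_{i,k'}$ and $\lfloor x_{i,k}/u^+\rfloor\le\lfloor x_{i,k'}/u^+\rfloor$. Therefore
$$d_{i,k}\le x_{i,k}\le\mu_i+2u^+\le\mu_i+\bar e_i/8.\tag3$$
Clearing all candidates thus permits acceptance.

*Total weight.* Let $w_{i,k}$ be the mean-square cost of a check. Call $i$ unlucky if some $x_{i,k}$ is within $2\zeta$ of a multiple of $\eta/64$. Each $\omega_k$ is fresh, so this has probability $O(1/K)$. An unlucky candidate has total weight $\tilde O(K(\kappa^2+H^8))$.

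For any other $i$, consider the tests that clear $i$ and can reach step 3 with accurate estimates. They have distinct values of $\lfloor x_{i,k}/u^-\rfloor$. By (3), the $j$-th highest has $\mu_i-d_{i,k}\ge(j-10)u^-$, so its step 3 costs $\tilde O(1+\kappa/j)$. Since $\sum j^{-2}$ converges,
$$\mathbb E\sum_{(i,k)\text{ cleared}}w_{i,k}\le W,\qquad W=\tilde O\big(N(\kappa^2+H^9)\big).$$

*Scanning.* Let $T_{\max}=\tilde O(\kappa+H^4)$ bound the cost of a check, and put $B=W/K+T_{\max}^2$. To search an interval $I$ of candidates, add a dummy that always flags. Apply Proposition 3.5 to the check of a uniformly random element, and repeat logarithmically often. This costs $\tilde O(T_{\max}+\sqrt{w(I)})$, where $w(I)=\sum_{i\in I}w_{i,k}$.

Cut the search off at cost $\tilde O(\sqrt B)$. There are three outcomes:

- it finds a flag;
- it reports $I$ *clean*, meaning that every member passes with probability at least $1/2$;
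- it aborts, which implies $w(I)>B$. A singleton never aborts.

Suppose the first $j$ candidates are cleared. Binary-search for $j'$ such that $(j,j']$ is clean, and either $j'=N$ or $(j,j'+1]$ aborts. In the latter case, also search $\{j'+1\}$. Reject if any search finds a flag. Otherwise clear the candidates up to $\min\{j'+1,N\}$ and continue, accepting once all are cleared.

Each such step ends a test or clears weight more than $B$. The expected number of steps is therefore at most $2K$. The expected cost is $\tilde O(K\sqrt B)=\tilde O(\sqrt{NH}(\kappa+H^{9/2}))$. ∎

**Upper bound in Theorem 4.9.** Run Algorithm 1 from $v_0=0$. Find accepted actions by amplitude amplification over the test in part (a). The cost is $\tilde O(HS\sqrt{AN}\kappa)$. ∎

**Upper bound in Theorem 4.8.** We may assume $\varepsilon\le1/5$. Use the preceding algorithm at an accuracy $2^j\varepsilon\in(1/5,2/5]$, then halve the accuracy repeatedly. Given the output $\hat v$ at accuracy $2\varepsilon'$, start the run at accuracy $\varepsilon'$ from $v_0=\max\{\hat v-3\varepsilon',0\}$.

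By Proposition 4.2, this start is admissible and all iterates satisfy $0\le v-v_0\le5\varepsilon'$. Test every action using part (b), and sum over the runs. For $\varepsilon\le H^{-3}$, the final $\kappa$ dominates $H^{9/2}$. Markov's inequality turns the expected cost into a fixed query budget. ∎

### A.3. Hiding planted entries

Let $Z$ be a table of independent uniform binary words. An independent random secret determines:

- a set $\mathcal P$ of positions;
- a $(2d+2)$-wise uniform distribution of words on $\mathcal P$;
- the non-query operations and final measurement of an algorithm.

The last item lets the algorithm access other oracles determined by the secret. Obtain $Z'$ by overwriting $\mathcal P$ with a sample from that distribution.

Expand the state after $\tau$ table queries in characters:
$$\psi_\tau(Z)=\sum_w\chi_w(Z)\,\hat\psi_{\tau,w}.$$
Each $w$ involves at most $\tau$ positions. By Parseval, the numbers $\|\hat\psi_{\tau,w}\|^2$ form a distribution on $w$. Let $|w|_{\mathcal P}$ count the positions of $w$ in $\mathcal P$, and let $\|\cdot\|_2$ be the root-mean-square norm.

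**Lemma A.2.** *Suppose $\Pr[|w|_{\mathcal P}>d]\le\xi^2$ at every time $\tau\le T$, where the probability includes the secret. Then the acceptance probabilities on $Z$ and $Z'$ differ by at most $6T\xi$. Moreover, with $w$ sampled at time $T$,*
$$\|\psi_T(Z')-\psi_T(Z)\|_2\le2T\xi+2\Pr[|w|_{\mathcal P}>0]^{1/2}.$$

*Proof.* Let $\tilde\psi_\tau$ keep the terms with $|w|_{\mathcal P}\le d$, and let $U_\tau$ be the next step of the algorithm. The defect $\tilde\psi_{\tau+1}-U_\tau\tilde\psi_\tau$ has norm at most $2\xi$ under $Z$. Each term of its squared norm involves at most $2d+2$ positions of $\mathcal P$, so it has the same norm under $Z'$. Summing the defects gives
$$\|(\psi_T-\tilde\psi_T)(Z')\|_2\le2T\xi.$$
Under $Z$, this distance is at most $\xi$. The mean of $\tilde\psi_T\tilde\psi_T^\dagger$, given the secret, is the same under both distributions. The acceptance probabilities thus differ by at most $2(2T+1)\xi\le6T\xi$.

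Let $\psi^0$ keep the terms of $\psi_T$ with $|w|_{\mathcal P}=0$. Then $\psi^0(Z')=\psi^0(Z)$. Both $(\tilde\psi_T-\psi^0)(Z')$ and $(\psi_T-\psi^0)(Z)$ have norm at most $\Pr[|w|_{\mathcal P}>0]^{1/2}$. The triangle inequality finishes the proof. ∎

### A.4. A hard puzzle (Proposition 4.5)

By the Gilbert–Varshamov bound, there is a binary $m\times qm$ matrix $G$ in which every nontrivial combination of rows has weight above $qm/10$. An *$m$-vault* is a bit array $z$ indexed by $[q]\times[M]\times[m]$, of size $\nu=qMm$. A *location* $\alpha\in[M]^q$ selects the $qm$ bits $z_\alpha=(z_{i,\alpha_i,j})_{i,j}$. Its *content* is $Gz_\alpha$.

**Lemma A.3.** *Let $T\le\nu^{1-100/q}/70$. Suppose $T$ queries to a random input $x$ distinguish $(x,\alpha)$ from $(x,\text{a uniform location})$ with advantage at most $\nu^{-4}$. Condition a uniform vault on having at $\alpha$ a content determined by $(x,\alpha)$. This changes the success probability of any $T$-query algorithm, on any task determined by $(x,\alpha)$, by at most $9/\nu$.*

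*Proof.* The conditioned string $z_\alpha$ is $\lfloor qm/10\rfloor$-wise uniform. We may therefore use Lemma A.2 with $d=\lfloor qm/25\rfloor$.

Fix $w$ with at most $T$ positions. For uniform $\alpha$, the quantity $|w|_{\mathcal P}/m$ is a sum of $q$ independent variables in $[0,1]$, with total mean at most $T/(mM)$. The Chernoff bound gives
$$\Pr[|w|_{\mathcal P}>d]\le(25eT/\nu)^{q/25}\le\nu^{-4}.$$
One can sample $w$ with $T$ queries to $x$: hold the vault in uniform superposition, run the algorithm, and measure the vault in the Fourier basis. For the true $\alpha$, the probability is thus at most $2\nu^{-4}$. Take $\xi=\sqrt2\,\nu^{-2}$. ∎

Decodable bits are closed under negation. Indeed, if $C$ decodes $\phi$, then $\neg C((\neg L_{c,1-\beta})_{c,\beta})$ is monotone and decodes $\neg\phi$. They are therefore closed under small Boolean circuits.

*Step 1: short certificates for one answer.* Let $m_0=q\log M+4$ and $n_0=qMm_0$. On $m_0$-vaults, let $f_0=1$ if some location has content zero. A uniform vault has $f_0=1$ with probability at most $1/16$. Planting zero at a uniform location forces $f_0=1$. Lemma A.3 gives $\mathsf Q(f_0)=\Omega(n_0^{1-100/q})$.

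*Step 2: short certificates for both answers.* An input to $f_1$ consists of vaults $z_{i,\beta}$ for $i\in[n_0]$ and $\beta\in\{0,1\}$. It is promised that, for each $i$, exactly one $\beta=y_i$ has $f_0(z_{i,\beta})=1$. Define $f_1=f_0(y)$. By Proposition 3.2, $\mathsf Q(f_1)=\Omega(\mathsf Q(f_0)^2)$.

We use the following certificates, each of $n_0^2/M$ cells.

- If $f_1=0$, take the cells of one zero-content location in each $z_{i,y_i}$.
- If $f_1=1$, choose a zero-content location of $y$. For each $i$ it selects, take all of $z_{i,1-y_i}$.

Let $Z_\alpha$ and $\bar Z_\alpha$ test whether the content at $\alpha$ is zero or nonzero. Write them as monotone circuits in the literals selected by $\alpha$. Let $Y_{i,\beta}=\bigvee_\alpha Z_\alpha$, evaluated on the literals of $z_{i,\beta}$.

We claim that $\bigwedge_\alpha\bar Z_\alpha(Y)=\neg f_1$ whenever the literals of a certificate are correct. In the first case, $Y_{i,y_i}=1$ for all $i$, so every $\bar Z_\alpha(Y)$ is $1$ by monotonicity. In the second case, $Y_{i,1-y_i}=0$ throughout the chosen location, so $\bar Z_\alpha(Y)=0$ there. This circuit is small.

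*Step 3: storing the certificates.* Let $x$ consist of $j=q\log M+1$ groups, each containing $k=6\log M$ inputs to $f_1$. Its length is $n_1=2jkn_0^2$. The $j$ group parities encode a location $\alpha$ and one further bit, which is $f$.

Append an $m$-vault with $m=(n_1/M)\lceil\log n_1\rceil$. We promise that its content at $\alpha$ lists cells of $x$, with repetitions allowed, that include a certificate for every input to $f_1$. Let $J$ consist of the listed cells and the vault cells selected by $\alpha$. The total length is $n=n_1+\nu=n_0^2\log^{O(1)}H\le M^3$, and $|J|\le n/M$.

Step 2 decodes $f$ and $\alpha$. The selected vault bits are decoded by
$$\bigvee_{u\in[M]}\big([\alpha_i=u]\wedge L_{(i,u,j'),1}\big).$$
From these bits a small circuit computes the list, and hence every $[c\in J]$. So this is a puzzle.

Finally, draw the groups from Proposition 3.3, and draw the vault uniformly subject to containing a correct list. Let $T\le\min\{c_0\mathsf Q(f_1),\nu^{1-100/q}/70\}$. Since $j10^{-k}\le\nu^{-4}$, Lemma A.3 lets us replace the vault by a uniform one. Thus $T$ queries compute $f$ with probability at most $1/2+10^{-k}+9/\nu<2/3$. As $n_0^2\le\nu\le M^3$, we obtain $\mathsf Q(f)=\Omega(n_0^2M^{-300/q})$. ∎

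### A.5. Embedding a system in a robust MDP (Proposition 4.7)

Let $\Lambda=\Theta(\log^2H)$ bound the depth of the circuits below for all $D\le H$. Put
$$D_0=K=\lfloor H/(8\Lambda)\rfloor,\qquad\Delta_t=K+2(D-t)\quad(0\le t\le D).$$
Round $t$ represents truth values by $\pm\Delta_t$, so earlier rounds override later ones.

Fix a valid $b$. Let $\mathcal I$ be the set of real arrays $L_{t,c,\beta}\in[-\Delta_t,\Delta_t]$ such that, for $c\in J_t$, the entry is $\Delta_t$ if $z^t_c=\beta$ and $-\Delta_t$ otherwise.

*Step 1: a max-min circuit that preserves $\mathcal I$.* Evaluate a decoding circuit of round $t$ on the entries $L_{t,\cdot,\cdot}$, using min, max and constants $\pm\Delta_t$. Call the output $\langle\phi\rangle_t$. Thresholding commutes with min and max. Hence, for $L\in\mathcal I$, the output is $\Delta_t$ if $\phi$ holds and $-\Delta_t$ otherwise. The bits of $h_1$ are represented by constants $\pm\Delta_0$.

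Let $G_{t,c,k}$ be the $k$-th largest of the numbers $\langle c\in J_{t'}\rangle_{t'}$ with $t'<t$. Set it to $\Delta_0$ if $k=0$, and to $-\Delta_0$ if $k\ge t$. For $k\in[R]$, define
$$O_{t,c,k}=\min\{G_{t,c,k-1},-G_{t,c,k}\},$$
$$E_{t,c,\beta,k}=\max\{\langle c\notin J_t\rangle_t,\ L_{t,c,\beta},\ 2-O_{t,c,k}\}.$$
Sorting networks of depth $O(\log^2D)$ compute $G$. The negatives of $G$ and $O$ are computed dually from the complementary signals, so no negation gate is needed.

For each $(c,\beta,k)$, take one copy of $C_{c,\beta}$. Evaluate its table gates as $\max_a\min_i(y_{a,i}+2b_{a,i})$. Give it the address inputs
$$y_j=\min_t\ \mathrm{clip}\big(\langle h_{t,j}\rangle_{t-1};\ E_{t,c,\beta,k}-1,\ E_{t,c,\beta,k}+1\big),$$
and call its output $x_{c,\beta,k}$. Finally, set
$$\Phi(L)_{t,c,\beta}=\mathrm{clip}\Big(\max_k\min\{O_{t,c,k},x_{c,\beta,k}\};\ -\Delta_t,\ \Delta_t\Big).\tag4$$
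The wiring does not depend on $b$.

Let $L\in\mathcal I$, and suppose $\tau$ is the $k$-th round whose set contains $c$. Validity gives $k\le R$. Counting the earlier rounds that contain $c$ shows
$$O_{\tau,c,k}\ge\Delta_\tau+2,\qquad O_{\tau,c,k'}\le-\Delta_\tau-2\quad(k'\ne k).\tag5$$
Put $w=L_{\tau,c,\beta}\in\{\pm\Delta_\tau\}$. Then $E_{\tau,c,\beta,k}=w$. For every $t\ne\tau$, we have $E_{t,c,\beta,k}\ge\Delta_\tau+2$:

- If $t>\tau$, then $G_{t,c,k}=\Delta_\tau$, so $O_{t,c,k}\le-\Delta_\tau$.
- If $t<\tau$ and $c\notin J_t$, then $\langle c\notin J_t\rangle_t=\Delta_t$.
- If $t<\tau$ and $c\in J_t$, then (5) for round $t$ gives $O_{t,c,k}\le-\Delta_t-2$.

It follows that $y_j=w+1$ if $h_{\tau,j}=1$, and $y_j=w-1$ otherwise. By induction through the table circuit, false wires equal $w-1$ and true wires are at least $w+1$.

Thus $x_{c,\beta,k}\ge\Delta_\tau+1$ if $z^\tau_c=\beta$, and $x_{c,\beta,k}\le-\Delta_\tau-1$ otherwise. By (5), the argument of the clip in (4) satisfies the same inequality. That argument is $1$-Lipschitz in $L$ for the maximum norm. Therefore
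$$\operatorname{dist}_\infty(L,\mathcal I)\le1\quad\Longrightarrow\quad\Phi(L)\in\mathcal I.\tag6$$

*Step 2: the MDP.* Put $\rho=\varepsilon/K\le1/8$, and measure values on the scale $(V^*-H/2)/\rho$. Create one state per gate, and identify the outputs of $\Phi$ with its inputs. Rewards are $1/2$ unless stated otherwise.

- A max gate has two actions, and a min gate has two candidates. Each leads deterministically to an input of the gate.
- Adding a constant $u\in[-2,2]$ uses reward $1/2+\rho u$.
- A constant $u$ is an absorbing state with reward $1/2+\rho u/H$.
- At a table gate, the pair $(a,i)$ moves to $y_{a,i}$ with probability $\gamma$. With probabilities $(1\pm4\rho b_{a,i}/\gamma)/(2H)$, it moves to absorbing states with rewards $1$ and $0$, respectively. Its scaled value is $\gamma^2y_{a,i}+2b_{a,i}$.

Pad actions and candidates by repetition. The scaled robust values of the output states are the fixed point of a contraction $\tilde\Phi$. This map is $\Phi$ with gate inputs multiplied by $\gamma$ or $\gamma^2$.

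Within distance $1$ of $\mathcal I$, every wire has magnitude at most $\Delta_0+2\Lambda\le4K$. Each layer therefore adds error at most $8K/H$, and $\|\tilde\Phi(L)-\Phi(L)\|_\infty\le1$. By (6), $\tilde\Phi$ preserves this closed neighborhood of $\mathcal I$, so its fixed point lies there.

For each $t$, add a state whose two actions lead to $\langle\phi_t\rangle_t$ and $\langle\neg\phi_t\rangle_t$. These have scaled values within $2$ of $\pm\Delta_t$. The wrong action loses at least $2\gamma\rho(K-2)>\varepsilon$. Every $\varepsilon$-optimal policy thus reveals $F(b)$. The number of states is at most $S'$.

*Step 3: each query is weak.* Take $\lfloor S/S'\rfloor$ disjoint copies with separate hidden strings, and pad with absorbing states. A policy reveals the parity $F'$ of their values. Proposition 3.2 gives $\mathsf Q(F')=\Omega(\mathsf Q(F)S/S')$.

Changing a hidden bit moves each affected transition state vector by at most
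$$\vartheta=\frac{4\rho}{\gamma\sqrt H}=O\!\left(\frac{\varepsilon\log^2H}{H^{3/2}}\right).$$
Choose the two unitary completions to differ by the corresponding plane rotation. Apart from a constant block, $U_P=\bigoplus_jU_j(b_j)$ with $\|U_j(0)-U_j(1)\|\le\vartheta$.

Let $\Gamma$ be an optimal adversary matrix for $F'$, with principal unit eigenvector $p$. Let $\Gamma_j$ keep its entries with $b_j\ne b'_j$. Consider the progress measure
$$\sum_{b,b'}\Gamma_{bb'}p_bp_{b'}\langle\psi_b|\psi_{b'}\rangle.$$
A successful algorithm changes it by $\Omega(\|\Gamma\|)$ (Høyer et al., 2007). In block $j$, a query affects only pairs with $b_j\ne b'_j$. It acts on them through the fixed operator $I-U_j(0)^\dagger U_j(1)$ or its adjoint, which has norm at most $\vartheta$. Writing $\psi_{b,j}$ for the component in block $j$, one query changes the measure by at most
$$\vartheta\sum_j\|\Gamma_j\|\sum_bp_b^2\|\psi_{b,j}\|^2\le\vartheta\max_j\|\Gamma_j\|.$$
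The same holds for inverse and controlled queries. Hence $\Omega(\mathsf Q(F')/\vartheta)$ queries are needed. ∎

### A.6. Lower bound for few actions (Theorem 4.8)

Two choices are common to this section and the next.

First, let $S_0=M^{O(q)}$ be at least the additive term in $S'$.

Second, cyclically shift the cells of each round by an independent uniform offset. A cell then lies in $J_t$ with probability at most $1/M$. Since $D\le M$, it lies in more than $R$ of these sets with probability at most $1/(R+1)!$. Take $R=O(\log H)$ large enough. For any input distribution, we can then fix offsets for which the second validity condition holds with probability at least $0.99$.

Now let $D=\min\{N,D_0\}$, and take $f$ from Proposition 4.5. Put
$$f^*=f\circ\mathrm{XOR}_{S_0}\circ\mathrm{Side}_{\lfloor N/D\rfloor}.$$
The hidden string stores $D$ inputs to $f^*$, with their cells shifted as above. The address $h_t\in\{0,1\}^D$ is zero only in coordinate $t$.

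For each of the $nS_0$ copies of $\mathrm{Side}$, use two table gates
$$\bigwedge_{t\le D}\ \bigwedge_{i\le N/D}(y_t\vee b^\beta_{t,i}),\qquad\beta\in\{0,1\}.$$
To store the value $\beta$ in round $t$, place the marked bit as a single zero in $b^{1-\beta}_{t,\cdot}$, with ones elsewhere. At address $h_t$, exactly gate $\beta$ is true. Parity trees on these literals give the circuits $C_{c,\beta}$. Thus $S_1=O(S_0)$ and $S'=O(nRS_0)$, which is at most $S$ by (1).

Take $\phi_t=f$, and draw the inputs from Proposition 3.3 for $(f^*)^{\oplus D}$. Then $c_0D\mathsf Q(f^*)$ queries succeed with probability at most $0.6$. An algorithm for $F$ succeeds with probability at least $0.99\cdot2/3$. Therefore
$$\mathsf Q(F)\ge c_0D\mathsf Q(f^*)=\tilde\Omega\big(nS_0M^{-\delta}\sqrt{ND}\big).$$
Proposition 4.7 gives the claimed bound. ∎

### A.7. Lower bound for many actions (Theorem 4.9)

Dividing the candidates among the rounds lost a factor $\sqrt D$. We now make every round search an entire table, for a key revealed by the previous round.

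*Construction.* Let $D=D_0$, $\ell=\lceil3\log A\rceil$ and $k=6\log M$. Put
$$f^*=f\circ\mathrm{XOR}_{S_0}\circ\mathrm{Side}_A.$$
A puzzle now consists of $8\ell$ groups of $k$ copies of the puzzle for $f$, with $J$ the union of their sets. Its *solution* is the decodable string of $8\ell$ group parities.

Draw $X^1,\dots,X^D$ independently, taking each group from Proposition 3.3 for $(f^*)^{\oplus k}$. Randomly rotate the blocks of every $\mathrm{Side}$ instance. This preserves hardness, and makes the marked positions independent and uniform given their sides. Let $h_1=0$, and let $h_{t+1}$ be the solution of $X^t$. The distinguishing advantage in Proposition 3.3 is $\zeta=8\ell10^{-k}\le M^{-10}$.

Each $X^t$ has $B=8\ell knS_0=M^{O(q)}$ instances of $\mathrm{Side}$. By the choice of $C_0$, we have $A\ge(BD)^{10}$. For each $p\in[B]$, create two tables of $A$ uniform $\ell$-bit words. After the cell shift, $X^t$ marks one row in this pair of tables.

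Read $h\in\{0,1\}^{8\ell}$ as a polynomial of degree at most seven over $\mathbb F_{2^\ell}$. Let $\mathrm{key}_p(h)$ be its value at the $p$-th field element. For uniform $h$, these keys are $8$-wise uniform. To *plant round $t$*, write $\mathrm{key}_p(h_t)$ in the marked row for every $p$. Plant all rounds, with later ones taking priority.

Each key of round $t$ occurs in the marked table and not in its partner, except with probability at most
$$BD^2/A+BDA2^{-\ell}+BD^22^{-\ell}+D\zeta<0.01.$$
The terms account, in order, for rows marked twice, accidental words, equal keys, and the distance of the solutions from uniform. Outside this event, the tables determine all the solutions in succession.

**Lemma A.4.** *Let $T_0=\lfloor\min\{c_0\mathsf Q(f^*)/2,B\sqrt A\}\rfloor$. With $T=DT_0$ table queries, the first bit of $h_{D+1}$ is found with probability below $0.6$.*

*Proof.* In experiment $j$, each round $t\le j$ is planted only after $(t-1)T_0$ queries. Rounds above $j$ are planted from the start. Experiment $1$ is the real one. Experiment $D$ can be simulated with $2T_0$ queries to $X^D$, so its success probability is at most $1/2+\zeta$.

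Experiments $j$ and $j+1$ differ only in whether round $j+1$ is planted during the first $jT_0$ queries. Let $\psi$ and $\psi'$ be their states at that time. Their later operations are identical.

Run both computations under a control qubit in state $|+\rangle$, then measure that qubit in the Hadamard basis. The outcome is "$-$" with probability $\|\psi-\psi'\|^2/4$. Given $h_{j+1}$, this test needs only $2T_0$ queries to $X^j$, because it can sample all other data itself. By Proposition 3.3, replacing $h_{j+1}$ by an independent uniform string changes $\mathbb E\|\psi-\psi'\|^2$ by at most $4\zeta$.

After this replacement, give round $j+1$ the lowest priority. This changes the state only if some row is marked twice, so by at most $2D\sqrt{B/A}$ in root-mean-square norm. The other plantings can now be treated as part of the algorithm, and Lemma A.2 applies with $d=3$.

The run without round $j+1$ depends on $X^{j+1}$ only through its solution, and hence only through its sides. Given those sides, the marked rows are uniform and independent of $w$. Thus $\Pr[|w|_{\mathcal P}\ge s]\le(T/A)^s$. Since $T\le A^{3/5}$, the lemma bounds the distance by
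$$2T(T/A)^2+2\sqrt{T/A}\le4A^{-1/5}.$$
Returning to the true $h_{j+1}$,
$$\mathbb E\|\psi-\psi'\|^2\le4\zeta+\big(4A^{-1/5}+2D\sqrt{B/A}\big)^2=O(D^{-4}).$$
Summing the distances over $j$ shows that experiments $1$ and $D$ differ in success probability by $O(1/D)$. ∎

*Realization as a system.* The address consists of $h_t$ and its complement. Every key bit is a nonempty parity of bits of $h_t$. For each $p$, the literals $y_{j,\beta}=[\mathrm{key}_p(h_t)_j=\beta]$ are therefore computed by $O(\ell^2)$ monotone gates, in depth $O(\log\ell)$.

Represent each table by the gate
$$\bigvee_{a\le A}\ \bigwedge_{j\le\ell,\ \beta\in\{0,1\}}\ \bigwedge_{i\le N/(2\ell)}(y_{j,\beta}\vee b_{a,j,\beta,i}).$$
If bit $j$ of word $a$ equals $\beta$, put a single zero in $b_{a,j,\beta,\cdot}$ and none in $b_{a,j,1-\beta,\cdot}$. The gate is true exactly when the table contains the key. Each table bit is encoded by an instance of $\mathrm{Side}_{\lfloor N/(2\ell)\rfloor}$.

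Parity trees again give the circuits $C_{c,\beta}$. Now $S_1=O(S_0\ell^2)$, so $S'=\tilde O(nS_0)$. Since $\ell=O(H)$, we also have $S'=M^{O(q)}\le S$.

Let $\phi_D$ be the first bit of the last solution, and let $\phi_t=0$ for $t<D$. With probability at least $0.98$, the sampled tables give a valid string on which $F$ equals this bit. As $0.98\cdot2/3>0.6$, Lemma A.4 shows that computing $F$ from the table bits takes more than $DT_0$ queries. Composing with $\mathrm{Side}$ by Proposition 3.2 gives
$$\mathsf Q(F)=\Omega\big(DT_0\sqrt{N/\ell}\big)=\tilde\Omega\big(H\,nS_0M^{-\delta}\sqrt{AN}\big).$$
Proposition 4.7 now yields $\mathsf Q_{\rm rob}=\tilde\Omega(S\sqrt{AN}\,H^{5/2-\delta}/\varepsilon)$. ∎
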